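# Well-posedness of Infimal Convolution in the Sense of Lusin and Rectifiability of Optimal Plans

Claude

*Autonomous unpublished manuscript*

**Abstract**
We characterize the coercive strictly convex functions $g:\mathbb R^n\to\mathbb R$ with the following property: for every proper lower semicontinuous $f$ bounded from below, the infimal convolution problem for $f$ and $g$ becomes Lipschitz approximately well-posed after a set of parameters of arbitrarily small measure is removed. The criterion is that the graph of $\partial g$ be a countable union of sets satisfying an explicit two-point inequality. It is also necessary and sufficient for the rectifiability of all compactly supported optimal plans for the cost $g(u-x)$ with absolutely continuous first marginal. Its analogue on the unit sphere characterizes the strictly convex norms on $\mathbb R^n$ for which all metric projections onto closed sets are approximately differentiable almost everywhere. For $1<p<2$ the criterion fails for the cost $\|u-x\|_p^p$ if $n\ge2$, and for the $\ell_p$ norm if $n\ge3$. For this cost in the plane, the largest Hausdorff dimension of such a plan is $3-p/2$.

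**Keywords** Infimal convolution · Well-posedness · Metric projection · Approximate differentiability · Optimal transport · Rectifiability

**Mathematics Subject Classification (2020)** 49K40 · 49J52 · 49Q22 · 41A65

## 1 Introduction

Moreau regularization, best approximation in a normed space and optimal transport with a translation invariant cost all lead to the problem of minimizing $f(x)+g(u-x)$ over $x$, where $u$ is a parameter. Usually the kernel $g$ is given, while very little is known about $f$. It is therefore important to know how much stability of the solution is guaranteed by the kernel alone.

Ivanov and Thibault [13] introduced Lipschitz approximative well-posedness (LAWP) and derived from it exact formulas for subdifferentials of the infimal convolution. Their sufficient condition [13, Theorem 4.5] requires a sharp minimum of the kernel. In $\mathbb R^n$ one may hope for LAWP at most parameters under much weaker assumptions. This amounts to a differentiability property of the solution map, a subject with two lines of research.

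For metric projections, Asplund [3] proved differentiability almost everywhere in the Euclidean case. Abatzoglou [1] and Zajíček [20] extended this to smooth norms of positive curvature (see also [14]), and Zajíček to strictly convex planes. Sjödin [18] obtained a componentwise result for $\ell_p$ with $p>2$. For the optimal maps of Gangbo and McCann [9], ordinary or approximate differentiability is known for smooth nondegenerate costs and for costs of power type [2, 5, 11]. McCann, Pass and Warren [16] proved that optimal plans are rectifiable when the cost is $C^2$ and nondegenerate (see also [10]). These are all sufficient conditions, and they rely on second derivatives of the cost. We are not aware of an earlier characterization.

We give one for arbitrary finite, coercive, strictly convex kernels. Call a subset of $\operatorname{gph}\partial g$ *thick* if, for some $\kappa>0$, any two of its points $(z,q)$ and $(z',q')$ satisfy
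$$g(w)-g(z)-\langle q,w-z\rangle\le\langle q'-q,z'-z\rangle\quad\text{whenever}\quad\Big|w-\frac{z+z'}2\Big|\le\kappa|z'-z| .$$
If $\operatorname{gph}\partial g$ is a countable union of thick sets, then all the problems with kernel $g$ are LAWP relative to parameter sets with arbitrarily small complement. Otherwise some solution map is purely non-Lipschitz on a set of positive measure, and some optimal plan is purely unrectifiable (Theorem 5.1). Theorem 5.2 is the corresponding characterization of strictly convex norms. The positive statements concern approximate differentiability; we do not assert ordinary differentiability almost everywhere.

For semialgebraic, and more generally definable, kernels and norms the criterion reduces to the finiteness of an explicit set (Theorem 6.1). This decides all $\ell_p$ costs and norms with $1<p<\infty$ (Corollary 6.2). Every real analytic kernel satisfies the criterion, but some $C^\infty$ kernels do not. Finally, Theorem 6.3 gives the sharp dimension $3-p/2$ for the planar $\ell_p$ cost with $1<p<2$.

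## 2 Well-posedness in the Sense of Lusin

We write $|\cdot|$ for the Euclidean norm, $B[x,r]$ for the closed Euclidean ball and $\mathcal L^n$ for the Lebesgue measure. A *kernel* is a strictly convex function $g:\mathbb R^n\to\mathbb R$ with $g(z)\to+\infty$ as $|z|\to\infty$. A function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *admissible* if it is proper, lower semicontinuous and bounded from below. Consider the problem
$$\mathcal P_{f,g}:\quad\text{Minimize } f(x)+g(u-x)\text{ over }x\in\mathbb R^n .$$
Its optimal value is $(f\,\square\,g)(u)$ and its solution set is $S(u)$. When $S(u)$ is a singleton, we denote its element by $T(u)$.

Let the parameter range over a set $U\subset\mathbb R^n$. Following [13], the problem is *LAWP* at $u_0\in U$ if it has a unique solution $x_0$ at $u_0$ and, for some $\lambda_1,\lambda_2>0$,
$$\inf_{(x_k)}\liminf_{k\to\infty}|x_k-x_0|\le\lambda_1|u-u_0|+\lambda_2|(f\,\square\,g)(u)-(f\,\square\,g)(u_0)| \tag{2.1}$$
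for all $u\in U$ for which both differences on the right are small enough. The infimum is taken over the minimizing sequences at $u$.

We say that $\mathcal P_{f,g}$ is *LAWP in the sense of Lusin* if for each $\varepsilon>0$ there is a closed set $U$ with $\mathcal L^n(\mathbb R^n\setminus U)<\varepsilon$ such that the problem with parameter set $U$ is LAWP at every point of $U$.

A map defined almost everywhere on a measurable set $A\subset\mathbb R^n$ is *Lusin–Lipschitz* if, up to a null set, $A$ is a countable union of compact sets on which the map is Lipschitz. This is equivalent to approximate differentiability almost everywhere on $A$ [8, 3.1.8]. A set is *$n$-rectifiable* if it is covered by countably many Lipschitz images of $\mathbb R^n$.

**Lemma 2.1** *A measurable map on $A\subset\mathbb R^n$ is Lusin–Lipschitz if its graph over almost all of $A$ is $n$-rectifiable.*

*Proof* Let this part of the graph be covered by the images of Lipschitz maps $(U_i,V_i)$, where $U_i:\mathbb R^n\to\mathbb R^n$. By the area formula, $U_i$ sends the points where it has no invertible derivative to a null set. The other points are covered by countably many sets on which $U_i$ is bi-Lipschitz [8, 3.2.2]. So at almost every point of $A$ our map agrees with one of countably many Lipschitz maps, namely extensions of the maps $V_i\circ U_i^{-1}$. Inner regularity of $\mathcal L^n$ completes the proof. □

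**Lemma 2.2** *Let $g$ be a kernel and $f$ be admissible. Then $f\,\square\,g$ is locally Lipschitz, and $T$ is defined almost everywhere and is continuous on its domain. The problem $\mathcal P_{f,g}$ is LAWP in the sense of Lusin if and only if $T$ is Lusin–Lipschitz.*

*Proof* For $u$ in a bounded set, all approximate minimizers lie in a fixed compact set. Hence $f\,\square\,g$ is locally Lipschitz, minimizing sequences are bounded and accumulate only at solutions, and $S$ is locally bounded with closed graph. If $f\,\square\,g$ is differentiable at $u$, its gradient belongs to $\partial g(u-x)$ for each $x\in S(u)$ by [13, Lemma 4.2]. By strict convexity $S(u)$ is then a singleton. Rademacher's theorem gives the first assertion.

The left side of (2.1) equals $\operatorname{dist}(x_0,S(u))$. So LAWP at all points of $U$ means that $T$ is defined on $U$ and
$$|T(u)-T(u_0)|=O(|u-u_0|)\quad\text{as }U\ni u\to u_0,\qquad\forall u_0\in U.$$
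In this case $U$ is the union of the closed sets where this estimate holds with constant $k$ for $|u-u_0|<1/k$, and $T$ is locally Lipschitz on each of them. Conversely, let $T$ be Lusin–Lipschitz. In each open cube of the unit lattice choose finitely many disjoint compact sets which almost fill it and on which $T$ is Lipschitz. Their union is a suitable $U$. □

The next lemma and its proof by finite approximation are familiar in optimal transport (compare [4]).

**Lemma 2.3** *Let $g$ be a kernel, $f$ be admissible and $s>0$. Then the preimage of a null set under $u\mapsto u+sT(u)$ is null.*

*Proof* Choose $x_i\in\operatorname{dom}f$ such that the points $(x_i,f(x_i))$ are dense in the graph of $f$. Let $T_k(u)$ be the first minimizer of $f(x)+g(u-x)$ among $x_1,\dots,x_k$. The sequence $(T_k(u))$ is minimizing, so $T_k\to T$ almost everywhere.

Suppose that $u+sx=u'+sx'$ with $x=T_k(u)\ne x'=T_k(u')$. Then $u-x'$ and $u'-x$ are symmetrically placed interior points of the segment $[u-x,u'-x']$. Hence
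$$g(u-x')+g(u'-x)<g(u-x)+g(u'-x'),$$
contrary to the choice of $x$ and $x'$. Thus $u\mapsto u+sT_k(u)$ is an injective piecewise translation, and the preimage of an open set $O$ has measure at most $\mathcal L^n(O)$. By Fatou's lemma the limit map has the same property. □

## 3 Thick Sets and Lipschitz Estimates

In this section $g:\mathbb R^n\to\mathbb R$ is any convex function. For $\xi=(z,q)\in\operatorname{gph}\partial g$ put
$$D_\xi(w):=g(w)-g(z)-\langle q,w-z\rangle\ge0 .$$
Given also $\xi'=(z',q')\in\operatorname{gph}\partial g$, put
$$d(\xi,\xi'):=\langle q'-q,z'-z\rangle=D_\xi(z')+D_{\xi'}(z).$$
For $\kappa\in\,]0,1]$, a set $\Lambda\subset\operatorname{gph}\partial g$ is *$\kappa$-thick* if for all $\xi,\xi'\in\Lambda$
$$D_\xi(w)\le d(\xi,\xi')\qquad\forall w\in B\Big[\frac{z+z'}2,\ \kappa|z'-z|\Big]. \tag{3.1}$$
It is *thick* if this holds for some $\kappa$, and *$\sigma$-thick* if it is a countable union of thick sets.

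*Remark 3.1* The closure of a $\kappa$-thick set is $\kappa$-thick. Further, $D_\xi\le d(\xi,\xi')/2$ at the midpoint of $[z,z']$. So if (3.1) holds with $Kd(\xi,\xi')$ on the right for some $K\ge1$, then $\Lambda$ is $\frac{\kappa}{2K}$-thick by convexity.

**Lemma 3.1** *Let $\xi,\xi'$ belong to a $\kappa$-thick set and $z\ne z'$. Then*
$$\langle q'-q,z'-z\rangle\ge\kappa|q'-q|\,|z'-z|, \tag{3.2}$$
$$|w^*-q|\le\frac2\kappa|q'-q|\qquad\forall w\in B\Big[\frac{z+z'}2,\frac\kappa2|z'-z|\Big],\quad\forall w^*\in\partial g(w). \tag{3.3}$$

*Proof* The function $D_\xi-D_{\xi'}$ is affine with gradient $q'-q$, and its modulus is at most $d(\xi,\xi')$ on the ball in (3.1). This gives (3.2). On that ball $0\le D_\xi\le|q'-q|\,|z'-z|$. Since $w^*-q\in\partial D_\xi(w)$, we get (3.3). □

Inequality (3.2) is the $\delta$-monotonicity condition of [15].

Let $W\subset\mathbb R^n$ be a closed set such that
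$$\partial g(z)\cap\partial g(z')=\emptyset\quad\text{for distinct }z,z'\in W, \tag{3.4}$$
and put $\Gamma(g,W):=\{(z,q):z\in W,\ q\in\partial g(z)\}$. Condition (3.4) holds for a kernel with $W=\mathbb R^n$, and for a strictly convex norm with $W$ its unit sphere.

Fix a locally Lipschitz function $\varphi:\mathbb R^n\to\mathbb R$. Call $(y,z)\in\mathbb R^n\times W$ a *contact pair* if
$$g(z)-g(z-h)\le\varphi(y+h)-\varphi(y)\le g(z+h)-g(z)\qquad\forall h\in\mathbb R^n. \tag{3.5}$$
The contact pairs form a closed set. Let $Y$ be its projection onto the first factor. If $\varphi$ is differentiable at $y\in Y$, then (3.5) gives $\nabla\varphi(y)\in\partial g(z)$, so $z=:Z(y)$ is unique by (3.4). Thus $Z$ is a measurable map defined almost everywhere on $Y$.

Let $(y,z)$ and $(y',z')$ be contact pairs, $h=y'-y$ and $m=(z+z')/2$. Estimate $\varphi(y+m+h/2-z)$ from above using the first pair and from below using the second. This yields
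$$\varphi(y')-\varphi(y)\le2g(m+h/2)-g(z)-g(z'). \tag{3.6}$$
Adding the inequality with the pairs interchanged, we get
$$g(z)+g(z')\le g(m+h/2)+g(m-h/2). \tag{3.7}$$
All these relations persist when an affine function is subtracted from both $g$ and $\varphi$.

For $g=|\cdot|^2$, (3.7) is Minty's inequality $|z'-z|\le|y'-y|$ [17], and perturbing it is the method of [16]. In our setting $g(z)+g(z')-2g(m)$ can be much smaller than $d(\xi,\xi')$, so a different argument is needed. We show that on each ball the values of $Z$ form a bounded number of small clusters, and then that one cluster dominates.

In the next two lemmas $E\subset Y$ is a compact set of differentiability points of $\varphi$, on which $y\mapsto(Z(y),\nabla\varphi(y))$ is continuous and takes values in a $\kappa$-thick set.

**Lemma 3.2** *There is $N=N(n,\kappa)$ such that, for each closed ball $B$ of diameter $r$, the set $Z(E\cap B)$ is covered by $N$ closed balls of radius $r$.*

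*Proof* It suffices to bound the cardinality of a finite set $F\subset Z(E\cap B)$ whose mutual distances exceed $r$. Put $\varepsilon=\kappa/12$ and fix an integer $k>4+40\kappa^{-3}$.

Any finite set splits into a number of parts bounded in terms of $n$ and $\varepsilon$, each of diameter at most $\varepsilon/2$ times its own. So if $F$ is large, there is a long chain $F=F_1\supset\dots\supset F_J$ with
$$0<\operatorname{diam}F_{s+1}\le\tfrac\varepsilon2\operatorname{diam}F_s .$$
Take $z_0\in F_J$ and, in each $F_s$, a point at distance at least $\frac12\operatorname{diam}F_s$ from $z_0$. Apply the pigeonhole principle to the directions from $z_0$ to these points. If the cardinality of $F$ exceeds a suitable $N(n,\kappa)$, we obtain a unit vector $e$ and $z_1,\dots,z_k\in F$ such that, with $a_j=|z_j-z_0|$,
$$a_1>r,\qquad a_{j-1}\le\varepsilon a_j,\qquad|z_j-z_0-a_je|\le\varepsilon a_j .$$
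In particular $|z_j-z_i-a_je|\le2\varepsilon a_j$ for $i<j$. We show that this is impossible.

Write $z_j=Z(y_j)$ with $y_j\in E\cap B$. Put $q_j=\nabla\varphi(y_j)$ and $\pi_{ij}=|q_j-q_i|$, which is positive for $i\neq j$ by (3.4). For $i<j$ and $s<t$, (3.2) gives
$$\langle q_j-q_i,e\rangle\ge(\kappa-4\varepsilon)\pi_{ij},\qquad\langle q_j-q_i,z_t-z_s\rangle\ge\frac\kappa2\pi_{ij}a_t. \tag{3.8}$$

First, we claim that
$$\pi_{ij}\le12\kappa^{-2}\pi_{jl}\qquad(1\le i<j<l\le k). \tag{3.9}$$
Let $m=(z_0+z_l)/2$, $m^*\in\partial g(m)$ and $G=D_{(m,m^*)}$. The ball $B[m,r]$ lies within distance $\frac32\varepsilon a_l$ of $(z_j+z_l)/2$. By (3.3), all subgradients of $g$ on it are within $2\pi_{jl}/\kappa$ of $q_j$. So (3.7) for $y_0,y_l$ gives $G(z_0)\le4r\pi_{jl}/\kappa$. On the other hand, $q_i-m^*\in\partial G(z_i)$ and $G(z_i)\ge0$, whence
$$G(z_0)\ge\langle m^*-q_i,z_i-z_0\rangle\ge a_i\Big(\frac\kappa2\pi_{ij}-\frac2\kappa\pi_{jl}\Big).$$
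Since $r<a_i$, (3.9) follows.

Second, we claim that
$$\pi_{il}\le8\kappa^{-1}\pi_{ij}\qquad(1\le i<j<l<k). \tag{3.10}$$
Now let $G=D_{(z_i,q_i)}$, $\theta=a_j/(2a_k)$ and $w=z_i+\theta(z_k-z_i)$. The ball $B[w,r]$ lies within distance $3\varepsilon a_j$ of $(z_i+z_j)/2$. By (3.1), $G\le2\pi_{ij}a_j$ on it. With $t=\frac1{2(1-\theta)}\in[\frac12,1]$ and $h=y_k-y_i$ we have
$$\frac{z_i+z_k}2\pm\frac h2=t\Big(w\pm\frac h{2t}\Big)+(1-t)z_k .$$
So (3.7) and convexity give $G(z_k)\le4t\pi_{ij}a_j+2(1-t)G(z_k)$. Since $2t-1=2t\theta$, this means $G(z_k)\le4\pi_{ij}a_k$. On the other hand,
$$G(z_k)\ge\langle q_l-q_i,z_k-z_l\rangle\ge\tfrac\kappa2\pi_{il}a_k,$$
and (3.10) follows.

For $2\le j\le k-3$ the two claims give $\pi_{1,k-1}\le\pi_{1j}+\pi_{j,k-1}\le20\kappa^{-2}\pi_{j,j+1}$. Hence, by (3.8),
$$\pi_{1,k-1}\ge\sum_{j=1}^{k-2}\langle q_{j+1}-q_j,e\rangle\ge\frac{\kappa^3}{40}(k-4)\,\pi_{1,k-1},$$
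contrary to the choice of $k$. □

**Lemma 3.3** *Let $A,A'$ be nonempty compact subsets of $E$ contained in a ball of diameter $r$. Assume that $Z(A)\subset B[c,\rho]$ and $Z(A')\subset B[c',\rho]$, where $\rho\ge r$, $|c'-c|\ge M\rho$ and $M\ge20/\kappa$. Then, after interchanging $A$ and $A'$ if necessary, every line $\ell$ parallel to $c'-c$ satisfies*
$$\mathcal H^1(A\cap\ell)\le416\,\kappa^{-2}\big(\operatorname{dist}(\ell,A')+r/M\big).$$

*Proof* Put $a=|c'-c|$, $e=(c'-c)/a$ and $m_0=(c+c')/2$. Subtracting an affine function, we assume that $g\ge g(m_0)=0$. For $y\in A$ and $y'\in A'$, denote by $(z,q)$ and $(z',q')$ the values of $(Z,\nabla\varphi)$.

Let $\lambda$ be the minimum of $|q'-q|$ over $A\times A'$. It is positive by (3.4). Put $\mu=4\lambda/\kappa$. Applying (3.3) to a minimizing pair and using $0\in\partial g(m_0)$, we see that
$$|w^*|\le\mu\qquad\forall w\in B[m_0,2\rho],\quad\forall w^*\in\partial g(w).$$
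For any $y\in A$ and $y'\in A'$, the points $m\pm h/2$ in (3.7) lie in $B[m_0,\frac32\rho]$. Hence $g(z),g(z')\le3\mu\rho$.

For $w,w^*$ as above we therefore have $\langle w^*,z'-w\rangle\le3\mu\rho$, while $|z'-w-ae/2|\le3\rho$. Together with the analogous estimates for $z$, this gives $|\langle w^*,e\rangle|\le12\mu/M$. The right side of (3.6) is at most $2g(m+h/2)-2g(m)\le\langle w^*,h\rangle$, where $w^*\in\partial g(m+h/2)$. By symmetry we obtain
$$|\varphi(y')-\varphi(y)|\le\mu\big(\operatorname{dist}(y',y+\mathbb Re)+12r/M\big). \tag{3.11}$$

By (3.2), $\langle q'-q,e\rangle\ge(\kappa-4/M)|q'-q|\ge\kappa\lambda/2$ on $A\times A'$. So either $\langle q,e\rangle\le-\kappa\lambda/4$ throughout $A$, or $\langle q',-e\rangle\le-\kappa\lambda/4$ throughout $A'$. After an interchange we may assume the former. For $y\in A$ and $0\le t\le r$ we have $z+ae/2\in B[m_0,\rho]$, so (3.5) gives
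$$\varphi(y+te)-\varphi(y)\le\frac{2t}a\big(g(z+ae/2)-g(z)\big)\le\frac{2\mu t}M. \tag{3.12}$$

Let $\ell$ meet $A$, and let $y_1,y_2$ be the first and last points of $A\cap\ell$ in the direction $e$. Integrate the derivative of $\varphi$ over $A\cap\ell$, and use (3.12) on each complementary interval in $[y_1,y_2]$. This yields
$$\varphi(y_2)-\varphi(y_1)\le-\frac{\kappa\lambda}4\mathcal H^1(A\cap\ell)+\frac{2\mu r}M .$$
By (3.11) the left side is at least $-2\mu(\operatorname{dist}(\ell,A')+12r/M)$. The assertion follows. □

**Theorem 3.4** *If (3.4) holds and $\Gamma(g,W)$ is $\sigma$-thick, then $Z$ is Lusin–Lipschitz on $Y$.*

*Proof* By Remark 3.1 and Lusin's theorem, it suffices to prove this on a compact set $E$ as above. Put $\eta=2^{-n-2}$.

*Step 1.* We show that there are $\theta,K>0$ with the following property. Each closed ball $B$ of diameter $r$ with $\mathcal L^n(B\setminus E)\le\theta r^n$ contains a compact set $A_B\subset E$ such that
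$$\mathcal L^n(B\setminus A_B)\le\eta\mathcal L^n(B),\qquad\operatorname{diam}Z(A_B)\le Kr. \tag{3.13}$$

Let $J$ be a large integer, $M=2^J\ge20/\kappa$ and $\theta=2^{-J}$. Start from the covering of Lemma 3.2, with radius $\rho=r$. Whenever two centers are closer than $M\rho$, discard one of them and multiply $\rho$ by $M+1$. We end with at most $N$ balls of a common radius $\rho\le(M+1)^Nr$ whose centers are $M\rho$-separated. Their nonempty preimages $A_1,\dots,A_s$ in $E\cap B$, together with $A_0=B\setminus E$, partition $B$.

For $|v|\le r$, let $b(v)$ be the measure of the set of $y$ such that $y$ and $y+v$ lie in different members of this partition. Dividing $[y,y+v]\subset B$ into $2^j$ equal parts gives $b(v)\le2^jb(2^{-j}v)$. Thus
$$Jb(v)\le\sum_{j=1}^J2^jb(2^{-j}v). \tag{3.14}$$
The pairs involving $A_0$ contribute at most $\sum_{j\le J}2^j\cdot2\theta r^n\le4r^n$ to the right side.

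Consider any other pair $\{A,A'\}$, ordered as in Lemma 3.3, and put $\delta(\ell)=\operatorname{dist}(\ell,A')$. Its contribution to $b(h)$ is
$$\mathcal L^n(A\cap(A'-h))+\mathcal L^n(A\cap(A'+h))\le832\kappa^{-2}\int_{\{\delta(\ell)\le|h|\}}\big(\delta(\ell)+r/M\big)\,d\ell .$$
Here we integrate over the lines of the relevant direction which meet $B$. They form a set of $(n-1)$-dimensional measure at most $r^{n-1}$. For each $\delta\ge0$,
$$\sum_{1\le j\le J,\ \delta\le2^{-j}r}2^j(\delta+r/M)\le4r .$$
So (3.14) gives $b(v)\le K_1r^n/J$, with $K_1$ depending only on $n$ and $\kappa$. Integrating over $|v|\le r$, we obtain
$$\sum_{i=0}^s\mathcal L^n(A_i)\,\mathcal L^n(B\setminus A_i)\le\frac{K_2}J\mathcal L^n(B)^2,\qquad K_2=K_2(n,\kappa).$$
Hence $\mathcal L^n(B\setminus A_i)\le K_2\mathcal L^n(B)/J$ for some $i$. If $J$ is large in terms of $n$ and $\kappa$, then $i\ne0$ and $A_B=A_i$ satisfies (3.13) with $K=2(M+1)^N$.

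*Step 2.* Let $E_k$ be the compact set of those $y\in E$ for which Step 1 applies to all balls $B[y,t]$ with $0<t\le1/k$. These sets cover all density points of $E$.

By the choice of $\eta$, the sets $A_B$ and $A_{B'}$ meet whenever $B\cap B'$ contains a ball whose radius is half the larger of the two radii. Apply this to the balls $B[y,2^{-j}t]$, where $y\in E_k$ and $t\le1/k$. Since $Z$ is continuous on $E$, we get
$$Z(A_{B[y,t]})\subset B[Z(y),4Kt].$$
If $y,y'\in E_k$ and $0<t=|y-y'|\le1/k$, then $A_{B[y,t]}$ meets $A_{B[y',t]}$. Therefore $|Z(y)-Z(y')|\le8K|y-y'|$. As $Z$ is bounded on $E_k$, it is Lipschitz there. □

## 4 Construction of Ill-posed Problems

In this section $g$ is a kernel. Given $E\subset\mathbb R^n$, $\varphi:E\to\mathbb R$ and $Z:E\to\mathbb R^n$, we call the triple $(E,\varphi,Z)$ *compatible* if
$$\varphi(u')-\varphi(u)\le g(Z(u)+u'-u)-g(Z(u))\qquad\forall u,u'\in E. \tag{4.1}$$
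It is *strictly compatible* if the inequality is strict for $u\ne u'$.

*Remark 4.1* Let $(E,\varphi,Z)$ be compatible, with $E$ compact, $\mathcal L^n(E)>0$ and $\varphi,Z$ continuous. On the compact set $X=\{u-Z(u):u\in E\}$ put
$$f(x)=\max_{u'\in E}\big(\varphi(u')-g(u'-x)\big),$$
and put $f=+\infty$ elsewhere. Then $f$ is admissible and continuous on $X$. We have $f(x)+g(u-x)\ge\varphi(u)$ on $E\times X$, with equality for $x=u-Z(u)$ by (4.1). Hence $u-Z(u)\in S(u)$ for all $u\in E$. For the same reason, the image of the normalized Lebesgue measure on $E$ under $u\mapsto(u,u-Z(u))$ is an *optimal plan*: it minimizes the integral of $g(u-x)$ among the probability measures with the same marginals.

The next lemma says that two points violating (3.1) can be mixed on a scale much smaller than their distance. It is a variant of the laminate constructions of the calculus of variations.

**Lemma 4.1** *Let $Q$ be a closed cube and $0<\gamma<1/2$. Suppose that $\xi,\xi'\in\operatorname{gph}\partial g$ violate (3.1) with $\kappa=\gamma^3/8$, and put $a=|z'-z|$. Then there are a vector $v$ with $|v|=\gamma a>0$ and a strictly compatible triple $(F,\varphi,Z)$, where $F\subset Q$ is a finite union of disjoint convex polytopes, such that:*

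*(a) on each polytope $\varphi$ is affine, and $(Z,\nabla\varphi)$ is constant and equal to $\xi$ or $\xi'$;*

*(b) $|\varphi(u)-\langle q,u\rangle|\le2\gamma^{-2}|q'-q|(|u|+a)$ on $F$;*

*(c) $Z(u+v)\ne Z(u)$ whenever $u,u+v\in F$;*

*(d) $\mathcal L^n(F)\ge(1-3\gamma)\mathcal L^n(Q)$.*

*Proof* Since (3.1) is violated, $a>0$. Subtracting an affine function, we assume that $q=0$ and $g(z)=0$; only strict convexity of $g$ will be used. Put $d=d(\xi,\xi')$ and $m=(z+z')/2$. Then $g\ge0$, $0<g(z')<d$ and $g(m)<d/2$.

Choose $w\in B[m,\kappa a]$ with $g(w)>d$, and $w^*\in\partial g(w)$. Then $|w^*|\ge d/(2\kappa a)$. Put
$$\nu=\frac{w^*}{|w^*|},\quad r=\gamma a,\quad v=r\nu,\quad L=\frac d\gamma,\quad\tau(t)=\frac12\operatorname{dist}(t,2L\mathbb Z).$$
Given $s_0\in[0,r]$ and $t_0\in[0,L]$, consider the layers
$$H_j=\{u:\ jr\le\langle\nu,u\rangle+s_0\le(j+1-\gamma)r\},\qquad j\in\mathbb Z,$$
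and define on $H_j$
$$t(u)=\langle q',u-jv\rangle+jL+t_0,\qquad\varphi(u)=\tfrac12\langle q',u\rangle+\tau(t(u))+jL .$$
Let $F$ be the set of $u\in Q\cap\bigcup_jH_j$ with $\operatorname{dist}(t(u),L\mathbb Z)\ge d$. Put $Z(u)=z$ if $\tau'(t(u))=-\frac12$, and $Z(u)=z'$ if $\tau'(t(u))=\frac12$.

Property (a) is clear. Property (b) follows from $|j|\le|u|/r+1$ and $L\le|q'|a/\gamma$, and (c) follows from $t(u+v)=t(u)+L$. For uniformly distributed $(s_0,t_0)$, each point of $Q$ belongs to $F$ with probability $(1-\gamma)(1-2\gamma)$. So some choice of $(s_0,t_0)$ gives (d).

It remains to check strict compatibility. Let $u\in F\cap H_j$ and $u'=u+h\in F\cap H_{j+i}$ with $h\ne0$. Put $s=\langle q',h\rangle$ and $I=g(Z(u)+h)-g(Z(u))$. The subgradient inequalities at $z$ and $z'$ and strict convexity give
$$I>\max\{0,s-d\}\ \text{ if }Z(u)=z,\qquad I>\max\{s,-d\}\ \text{ if }Z(u)=z'. \tag{4.2}$$
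In both cases $I>s-d$ and $I>(s-d)/2$.

If $i=0$, then $\varphi(u')-\varphi(u)=\int_{t(u)}^{t(u)+s}(\frac12+\tau')$. The integrand takes only the values $0$ and $1$. Within distance $d$ of $t(u)$ it equals $0$ if $Z(u)=z$, and $1$ if $Z(u)=z'$. So the integral does not exceed the corresponding maximum in (4.2).

If $i\ne0$, we use the bound
$$\varphi(u')-\varphi(u)\le s/2+L/2+iL. \tag{4.3}$$
For $i<0$ the right side is at most $(s-d)/2<I$. For $i>0$ we have $\langle\nu,h\rangle\ge i\gamma^2a>2\kappa a$, and convexity gives
$$I\ge2g(m+h/2)-g(z)-g(z')\ge d+|w^*|\big(\langle\nu,h\rangle-2\kappa a\big)\ge\frac{i\gamma^2d}{2\kappa}=4iL .$$
Averaging this with $I>s-d$, we get $I>(s-d)/2+2iL$. This is at least the right side of (4.3). □

**Theorem 4.2** *If $\operatorname{gph}\partial g$ is not $\sigma$-thick, then there is a compatible triple $(E,\varphi,Z)$, with $E$ compact, $\mathcal L^n(E)>0$ and $\varphi,Z$ continuous, such that $Z$ is not Lipschitz on any subset of $E$ of positive measure.*

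*Proof* Remove from $\operatorname{gph}\partial g$ all its relatively open $\sigma$-thick subsets. By the Lindelöf property their union is $\sigma$-thick. So the remainder $\Gamma_0$ is nonempty, and none of its nonempty relatively open subsets is thick. Thus, for every $\gamma$, each neighborhood of a point of $\Gamma_0$ contains a pair of points of $\Gamma_0$ to which Lemma 4.1 applies.

Put $\gamma_k=2^{-k-5}$. We construct numbers $\delta_k>0$ and strictly compatible triples $(E_k,\varphi_k,Z_k)$. The set $E_k$ is the union of a finite family $\mathcal Q_k$ of disjoint closed cubes. On each $Q\in\mathcal Q_k$ the function $\varphi_k$ is affine, and $(Z_k,\nabla\varphi_k)$ is a constant $\xi_Q\in\Gamma_0$. We start from $\delta_0=1$, the unit cube and any point of $\Gamma_0$.

Suppose that stage $k$ is done. By compactness there is $\eta\in\,]0,\delta_k]$ such that the strict inequalities (4.1) between points of different cubes survive any change of $\varphi_k$ and $Z_k$ by at most $\eta$.

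In each $Q\in\mathcal Q_k$ apply Lemma 4.1 with $\gamma_k$ and a pair in $\Gamma_0$ close to $\xi_Q$. Denote the resulting objects by $F_Q$, $v_Q$ and $a_Q$. By (a) and (b), if the pair is close enough and a suitable constant is added to $\varphi$, the new functions differ from $\varphi_k$ and $Z_k$ by at most $\eta$ on $F_Q$. We may also assume that
$$\mathcal L^n(Q\cup(Q-v_Q))\le\tfrac32\mathcal L^n(Q). \tag{4.4}$$
In the polytopes of $F_Q$ choose finitely many disjoint closed cubes of diameter at most $2^{-k}$, with total measure at least $(1-4\gamma_k)\mathcal L^n(Q)$. These cubes, with the new functions, form stage $k+1$. Put
$$\delta_{k+1}=\min\Big\{\frac{\delta_k}2,\ \min_{Q\in\mathcal Q_k}\frac{a_Q}8\Big\}.$$

The compact set $E=\bigcap_kE_k$ has measure at least $1-4\sum_k\gamma_k=3/4$. On $E$ the functions $\varphi_k$ and $Z_k$ converge uniformly to continuous functions $\varphi$ and $Z$ satisfying (4.1). Moreover, $|Z-Z_{k+1}|\le2\delta_{k+1}\le a_Q/4$ for every $Q\in\mathcal Q_k$.

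Let $A\subset E$ have positive measure, and fix a density point of $A$. For large $k$, the cube $Q\in\mathcal Q_k$ containing it satisfies $\mathcal L^n(A\cap Q)>\frac34\mathcal L^n(Q)$. By (4.4) there is $u$ with $u,u+v_Q\in A\cap Q$. By (c),
$$|Z(u+v_Q)-Z(u)|\ge\frac{a_Q}2=\frac{|v_Q|}{2\gamma_k}.$$
Hence $Z$ is not Lipschitz on $A$. □

## 5 Well-posedness of Infimal Convolution and of Best Approximation

**Theorem 5.1** *For a kernel $g:\mathbb R^n\to\mathbb R$ the following are equivalent:*

*(a) $\operatorname{gph}\partial g$ is $\sigma$-thick;*

*(b) for every admissible $f$, the problem $\mathcal P_{f,g}$ is LAWP in the sense of Lusin;*

*(c) for every admissible $f$, the solution map $T$ is approximately differentiable almost everywhere;*

*(d) every compactly supported optimal plan for the cost $g(u-x)$ with absolutely continuous first marginal is concentrated on an $n$-rectifiable set.*

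*If (a) fails, then there are an admissible $f$ and a compact set $E$ of positive measure such that $T$ is not Lipschitz on any subset of $E$ of positive measure. In this case some plan as in (d) vanishes on every $n$-rectifiable set.*

*Proof* Assertions (b) and (c) are equivalent by Lemma 2.2.

(a)⇒(c). The function $\varphi(y)=\inf_x\big(2f(x)+g(y-2x)\big)$ is locally Lipschitz by Lemma 2.2. Let $x\in S(u)$, and pass to Minty's variables $y=u+x$, $z=u-x$. For all $x'$ and $h$, convexity gives
$$2f(x)+2g(z)\le2f(x')+2g(u-x')\le2f(x')+g(y+h-2x')+g(z-h).$$
Therefore
$$2f(x)+2g(z)-g(z-h)\le\varphi(y+h)\le2f(x)+g(z+h).$$
The two bounds coincide at $h=0$, so $(y,z)$ is a contact pair for $\varphi$ with $W=\mathbb R^n$.

By Theorem 3.4, almost all of $Y$ is covered by countably many compact sets on which $Z$ is Lipschitz. By Lemma 2.3, for almost every $u$ the point $y=u+T(u)$ lies in one of them, and then
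$$(u,T(u))=\tfrac12\big(y+Z(y),\,y-Z(y)\big).$$
Lemma 2.1 now gives (c).

(c)⇒(d). By Kantorovich duality [19, Theorem 5.10], the plan is concentrated on $\operatorname{gph}S$ for some $f$ which is continuous on the support of the second marginal and equals $+\infty$ elsewhere. The first marginal does not charge null sets. So the plan is concentrated on the graphs of $T$ over countably many sets where $T$ is Lipschitz.

Finally, suppose that (a) fails. Apply Remark 4.1 to the triple of Theorem 4.2. Then $T(u)=u-Z(u)$ almost everywhere on $E$, which proves the assertion about $T$. By Lemma 2.1 the plan of Remark 4.1 vanishes on every $n$-rectifiable set. In particular (d) fails. □

Now let $\|\cdot\|$ be a strictly convex norm on $\mathbb R^n$ with unit sphere $\Sigma$. The metric projection $P_C$ onto a nonempty closed set $C$ is the solution map for the indicator function of $C$ and the kernel $\|\cdot\|^2$. Since only indicator functions are involved, the criterion changes.

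**Theorem 5.2** *For a strictly convex norm on $\mathbb R^n$, $n\ge2$, the following are equivalent:*

*(a) $\Gamma(\|\cdot\|,\Sigma)$ is $\sigma$-thick;*

*(b) for every nonempty closed set $C$, the map $P_C$ is approximately differentiable almost everywhere.*

*If (a) fails, then (b) fails for a compact set $C$.*

*Proof* (a)⇒(b). On $C$ the map $P_C$ is the identity. By dilation it suffices to consider the set where $d_C\ge2$, with $d_C$ the distance in the given norm. Let $x=P_C(u)$, $y=(u+x)/2$ and $z=(u-x)/\|u-x\|$. Then $d_C(y\pm z)=d_C(y)\pm1$. By the triangle inequality, $(y,z)$ is a contact pair for $\varphi=d_C$, $g=\|\cdot\|$ and $W=\Sigma$. Moreover,
$$(u,x)=\big(y+d_C(y)z,\ y-d_C(y)z\big).$$
We conclude as before from Theorem 3.4 and Lemmas 2.3 and 2.1.

Suppose now that (a) fails. After permuting the coordinates and changing a sign, we may assume that $\Gamma(\|\cdot\|,W)$ is not $\sigma$-thick for $W=\{z\in\Sigma:z_n\ge c\}$ and some $c>0$. The function $\widehat g(\zeta)=\|(\zeta,1)\|$ is a kernel on $\mathbb R^{n-1}$.

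For $w_n>0$ define $\widehat w$ by $w=w_n(\widehat w,1)$. To $\xi=(z,q)\in\Gamma(\|\cdot\|,W)$ assign $\widehat\xi=(\widehat z,(q_1,\dots,q_{n-1}))\in\operatorname{gph}\partial\widehat g$. Then
$$D_\xi(w)=\|w\|-\langle q,w\rangle=w_nD_{\widehat\xi}(\widehat w),\qquad d(\xi,\xi')\ge c\,d(\widehat\xi,\widehat\xi').$$

We claim that the preimage of a $\kappa$-thick set under $\xi\mapsto\widehat\xi$ is thick. Let $\xi,\xi'$ belong to this preimage and $m=(z+z')/2$. There is $c_1>0$, depending only on the norm and on $c$, such that $|\widehat z'-\widehat z|\ge c_1|z'-z|$ and $\widehat m$ is a convex combination of $\widehat z$ and $\widehat z'$ with weights at least $c_1$. The inequality $D_{\widehat\xi}\le d(\widehat\xi,\widehat\xi')$ holds at $\widehat z$, at $\widehat z'$ and on the ball given by (3.1). By convexity it holds on $B[\widehat m,2c_1^2\kappa|z'-z|]$. Since $w\mapsto\widehat w$ is Lipschitz near the convex hull of $W$, the claim follows from Remark 3.1.

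Consequently $\operatorname{gph}\partial\widehat g$ is not $\sigma$-thick. Take $E\subset\mathbb R^{n-1}$, $Z$, $X$ and $f$ from Theorem 4.2 and Remark 4.1. Replace $E$ by a small compact subset of positive measure and restrict $f$ accordingly, so that on $X$
$$\rho(x):=\max_Xf-f(x)<\tfrac12\min\widehat g .$$
Consider the compact set
$$C=\bigcup_{x\in X}\{w\in\mathbb R^n:\|w-(x,0)\|\le\rho(x)\}.$$

Let $u\in E$ and $x=u-Z(u)$. Then $x$ minimizes $\|(u,1)-(x',0)\|-\rho(x')$ over $x'\in X$. Hence $(u,1)$ has a nearest point in $C$ on the segment from $(x,0)$ to $(u,1)$, with last coordinate less than $1/2$. For $t\in[\frac12,1[$ put $y=tu+(1-t)x$. By strict convexity the same point is the unique nearest point to $(y,t)$. So $(y,t)-P_C(y,t)$ is a positive multiple of $(Z(u),1)$.

Assume that $P_C$ is Lusin–Lipschitz. By Fubini's theorem we can fix $t\in[\frac12,1[$ such that $P_C(\cdot,t)$ is Lusin–Lipschitz on $\mathbb R^{n-1}$. By Lemma 2.3 with $s=(1-t)/t$, for almost every $u\in E$ the point $y$ lies in one of countably many sets on which $P_C(\cdot,t)$ is Lipschitz and the last coordinate of $(y,t)-P_C(y,t)$ is bounded away from zero. We may take these sets bounded. On each of them $Z(u)$ and $u=y+(1-t)Z(u)$ are Lipschitz functions of $y$. By Lemma 2.1, $Z$ is Lusin–Lipschitz on $E$, which is a contradiction. □

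*Remark 5.1* For $n=1$ the whole graph of $\partial g$ is $\frac12$-thick. By the claim in the last proof, every strictly convex plane therefore satisfies Theorem 5.2(a). This agrees with the planar theorem of Zajíček [20].

## 6 Definable Kernels and the $\ell_p$ Case

We use the word *definable* for sets and functions definable in an o-minimal expansion of the real field. Semialgebraic functions, real powers and restrictions of analytic functions to cubes are examples. We refer to [6] for these facts, for definable choice and for the decomposition of a definable map into finitely many $C^1$ pieces.

Call $z$ a *rough point* of a convex function $g$ if
$$\limsup_{h\to0}\frac{g(z+h)+g(z-h)-2g(z)}{|h|^2}=+\infty .$$

**Theorem 6.1** *A definable kernel has the equivalent properties of Theorem 5.1 if and only if it has finitely many rough points. A definable strictly convex norm has the properties of Theorem 5.2 if and only if it has finitely many rough points on its unit sphere.*

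*Proof* Let $g$ be the kernel or the norm, and let $W=\mathbb R^n$ or $W=\Sigma$ respectively. The set $R$ of rough points in $W$ is definable.

Suppose that $R$ is finite. The part of $\Gamma(g,W)$ over a single point is thick. At each $z\in W\setminus R$ the function $g$ is differentiable, and for some integer $k\ge1$
$$D_\xi(z+h)\le k|h|^2\qquad\forall h\in B[0,1]. \tag{6.1}$$
On $W\setminus R$ the map $\nabla g$ is injective. Its inverse is definable, hence Lipschitz on each of countably many sets covering its domain. So the part of $\Gamma(g,W)$ over $W\setminus R$ is a countable union of sets $\Lambda$ of diameter at most $1$, on each of which (6.1) and $|z'-z|\le k|q'-q|$ hold with a fixed $k$.

For $\xi,\xi'\in\Lambda$ and $h=(q-q')/(2k)$ we have
$$0\le D_\xi(z'+h)=D_\xi(z')+\langle q'-q,h\rangle+D_{\xi'}(z'+h)\le d(\xi,\xi')-\frac{|q'-q|^2}{4k}.$$
Hence $D_\xi\le k|z'-z|^2\le4k^4d(\xi,\xi')$ on the ball with diameter $[z,z']$. By Remark 3.1, $\Lambda$ is thick.

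Suppose that $R$ is infinite. Then there is a $C^1$ arc $\xi(t)=(z(t),q(t))$ in $\Gamma(g,W)$ with $z(t)\in R$ and $\dot z(t)\ne0$. If $\Gamma(g,W)$ were $\sigma$-thick, Baire's theorem and Remark 3.1 would give a $\kappa$-thick subarc. Fix an interior parameter $t$ of this subarc. As $s\downarrow0$, we have $d(\xi(t-s),\xi(t+s))=O(s^2)$, and the midpoint of $z(t-s)$ and $z(t+s)$ is $z(t)+o(s)$. By (3.1),
$$0\le D_{\xi(t-s)}\le O(s^2)\quad\text{on }B[z(t),\kappa|\dot z(t)|s].$$
The functions $g$ and $D_{\xi(t-s)}$ have the same second differences. So $z(t)$ is not rough, a contradiction. □

**Corollary 6.2** *Let $1<p<\infty$.*

*(a) For $n\ge2$, the kernel $\|z\|_p^p$ has the properties of Theorem 5.1 if and only if $p\ge2$.*

*(b) For $n\ge3$, all metric projections onto nonempty closed subsets of $\ell_p^n$ are approximately differentiable almost everywhere if and only if $p\ge2$.*

*Proof* For $p\ge2$ the kernel is $C^2$, and the norm is $C^2$ near its unit sphere. For $p<2$ every point with a zero coordinate is rough. □

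The positive part of (b) also follows from the results of Asplund [3] and Sjödin [18]. The negative part shows in particular that Asplund's theorem is false in $\ell_p^3$ for $1<p<2$. Theorem 6.1 also recovers the known positive result for $|z|^p$, $p>1$ (see [2]), and shows that the strongly convex kernel $|z|^2+\|z\|_1$ fails the criterion when $n\ge2$.

*Example 6.1* Every real analytic kernel has the properties of Theorem 5.1, since the first half of the proof of Theorem 6.1 applies on each cube.

This is false for $C^\infty$ kernels. Let $g(z)=\omega(z_1)+z_2^2$ on $\mathbb R^2$, where $\omega$ is smooth, $\omega'(0)=0$, and $\omega''\ge0$ vanishes exactly on a Cantor set $\Theta$. For $z,z'\in\Theta\times\{0\}$ at distance $a\to0$ we have $d(\xi,\xi')=o(a^2)$. On the other hand, $D_\xi\ge\kappa^2a^2$ at the point $\frac{z+z'}2+(0,\kappa a)$. So every thick set lying over $\Theta\times\{0\}$ is finite, and $\operatorname{gph}\partial g$ is not $\sigma$-thick.

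For nondegenerate $C^2$ costs, compactly supported optimal plans have dimension at most $n$ [16]. Our last result shows that even this bound can fail. The lower estimate follows Hunt's method for random Weierstrass functions [12].

**Theorem 6.3** *Let $1<p<2$ and $g(z)=|z_1|^p+|z_2|^p$ on $\mathbb R^2$. For every admissible $f$, the Hausdorff dimension of $\operatorname{gph}S$ is at most $3-p/2$. There is a compactly supported optimal plan with absolutely continuous first marginal which vanishes on every set of dimension less than $3-p/2$.*

*Proof* In the variables $y=u+x$, $z=u-x$, any two points of $\operatorname{gph}S$ satisfy (3.7). Split the graph into countably many pieces on which each $z_i$ either vanishes or lies in a compact interval avoiding $0$, and on which $y$ lies in a sufficiently small square. Subtracting $2g(m)$ from both sides of (3.7), we get on each piece
$$|z'-z|^2\le K\Big(\sum_{i:\,z_i\ne0}h_i^2+\sum_{i:\,z_i=0}|h_i|^p\Big).$$
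If no coordinate vanishes, or both do, the piece is a Lipschitz graph. Otherwise it is the graph of a real $p/2$-Hölder function of $y\in\mathbb R^2$. Counting boxes gives the bound $3-p/2$.

For the example, construct a Cantor set $\Theta\subset[0,1]$ of positive measure by removing, at step $j\ge1$, a middle interval of length $2^{-j}j^{-2}$ from each of the $2^{j-1}$ remaining intervals. Let $\omega_j(t)=\pm1$ be the $j$th digit of $t\in\Theta$, and let $\lambda_j=2^{pj/2}$. Choose $(\alpha_j,\beta_j)$ independently and uniformly in the unit disc. On $E=[0,1]\times\Theta$ put
$$\varphi(u)=pu_1+\varepsilon\sum_{j\ge1}\frac{\omega_j(u_2)}{j^4\lambda_j^2}\big(\alpha_j\sin\lambda_ju_1+\beta_j\cos\lambda_ju_1\big).$$
The function $V=\partial_1\varphi$ satisfies $|V-p|\le2\varepsilon$ and $|\partial_1V|\le2\varepsilon$. If the digits of $u_2$ and $u_2'$ first differ at place $j$, then $|u_2'-u_2|\ge2^{-j}j^{-2}$, and so
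$$|\varphi(u_1,u_2')-\varphi(u_1,u_2)|\le4\varepsilon j^{-4}2^{-pj}\le4\varepsilon|u_2'-u_2|^p .$$
Put $Z=\big((V/p)^{1/(p-1)},0\big)$. Since $|t|^p$ is strongly convex on bounded intervals, $(E,\varphi,Z)$ is compatible for a small nonrandom $\varepsilon>0$. The plan of Remark 4.1 is a bi-Lipschitz image of the measure obtained by lifting the normalized Lebesgue measure on $E$ to the graph of $V$. A measure of finite $s$-energy vanishes on sets of dimension less than $s$ [7, Chapter 4]. It therefore suffices to bound the expected $s$-energy of this measure for $2<s<3-p/2$.

Let $h=u'-u$, with $j$ as above. Suppose that $|h_1|\le1/\lambda_j$. Then the $j$th term of $V(u')-V(u)$ is the scalar product of $(\alpha_j,\beta_j)$ with a vector of length at least $\varepsilon j^{-4}\lambda_j^{-1}$. So $V(u')-V(u)$ has a density bounded by $Kj^4\lambda_j$, and
$$\mathbb E\big(|h|^2+|V(u')-V(u)|^2\big)^{-s/2}\le K'j^4\lambda_j|h|^{1-s}.$$
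For $|h_1|>1/\lambda_j$ we use the bound $|h_1|^{-s}$. The pairs $(u_2,u_2')$ with a given $j$ have measure at most $2^{-j}$. After integration in $h_1$, the expected energy is at most a constant times
$$\sum_j2^{-j}\Big(j^4\lambda_j(2^jj^2)^{s-2}+\lambda_j^{s-1}\Big).$$
This series converges, because $p/2+s-2<1$ and $p(s-1)/2<p-p^2/4<1$. Letting $s$ increase to $3-p/2$ along a sequence, we see that almost every choice of the coefficients gives the required plan. □

## References

1. Abatzoglou, T.: Finite-dimensional Banach spaces with a.e. differentiable metric projection. Proc. Amer. Math. Soc. **78**, 492–496 (1980)
2. Ambrosio, L., Gigli, N., Savaré, G.: Gradient Flows in Metric Spaces and in the Space of Probability Measures. Birkhäuser, Basel (2005)
3. Asplund, E.: Differentiability of the metric projection in finite-dimensional Euclidean space. Proc. Amer. Math. Soc. **38**, 218–219 (1973)
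4. Cavalletti, F., Huesmann, M.: Existence and uniqueness of optimal transport maps. Ann. Inst. H. Poincaré Anal. Non Linéaire **32**, 1367–1377 (2015)
5. Cordero-Erausquin, D.: Non-smooth differential properties of optimal transport. Contemp. Math. **353**, 61–71 (2004)
6. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
7. Falconer, K.: Fractal Geometry: Mathematical Foundations and Applications. Wiley, Chichester (1990)
8. Federer, H.: Geometric Measure Theory. Springer, New York (1969)
9. Gangbo, W., McCann, R.J.: The geometry of optimal transportation. Acta Math. **177**, 113–161 (1996)
10. Gutiérrez, C.E., Montanari, A.: Fine properties of monotone maps arising in optimal transport for non-quadratic costs. arXiv:2208.00193
11. Gutiérrez, C.E., Montanari, A.: Differentiability of monotone maps related to non-quadratic costs. arXiv:2409.19127
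12. Hunt, B.R.: The Hausdorff dimension of graphs of Weierstrass functions. Proc. Amer. Math. Soc. **126**, 791–800 (1998)
13. Ivanov, G.E., Thibault, L.: Well-posedness and subdifferentials of optimal value and infimal convolution. Set-Valued Var. Anal. **27**, 841–861 (2019)
14. Kolasiński, S., Santilli, M.: Regularity of the distance function from arbitrary closed sets. arXiv:2106.15955
15. Kovalev, L.V.: Quasiconformal geometry of monotone mappings. J. London Math. Soc. **75**, 391–408 (2007)
16. McCann, R.J., Pass, B., Warren, M.: Rectifiability of optimal transportation plans. Canad. J. Math. **64**, 924–934 (2012)
17. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
18. Sjödin, T.: On almost everywhere differentiability of the metric projection on closed sets in $l^p(\mathbb R^n)$, $2<p<\infty$. Czechoslovak Math. J. **68**, 943–951 (2018)
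19. Villani, C.: Optimal Transport: Old and New. Springer, Berlin (2009)
20. Zajíček, L.: On differentiation of metric projections in finite dimensional Banach spaces. Czechoslovak Math. J. **33**, 325–336 (1983)
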